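# Semialgebraic Helly-type Theorems: Bounded Leray Numbers, and Generalized Linear Programming at Helly Number Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded Helly number is in general weaker than two structures often used to prove one: a formulation as a fixed dimensional Generalized Linear Programming (GLP) problem, and a nerve of bounded Leray number. We prove converses for finite families of semialgebraic sets of bounded description complexity, restricted to an arbitrary ground set. If such a family has Helly number at most $k$, its Leray number is bounded in terms of $k$ and the complexity. If it has Helly number two, it is a GLP problem of dimension bounded in terms of the complexity. For pairwise conflicts given by a semialgebraic relation of bounded complexity, Amenta's hypercube example is the only obstruction to bounded dimension. These results rest on one theorem: if the convex hulls of the sets meet after a polynomial lifting of suitable fixed degree, then boundedly many points pierce the sets. For Helly numbers above two, we construct objective functions only for sets defined by boundedly many thresholds on a fixed list of functions.

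## 1 Introduction

The framework of Sharir and Welzl [SW92] isolates the properties of an objective function on which combinatorial linear programming algorithms depend. Amenta [A94] showed that every fixed dimensional problem in this framework carries a Helly-type theorem, and asked which Helly-type theorems arise in this way. Not all of them do. The $2n$ facets of an $n$-cube, viewed as sets of vertices, have Helly number two, yet every objective function for them has combinatorial dimension $n$.

The same example separates Helly-type theorems from topology. Many such theorems are proved by bounding the Leray number of the nerve [W75], [KM08], [CGG14], and such a bound has strong further consequences [AKMM02], [KM05]. See [PP26] for a recent survey. The nerve of the facets of the cube is a sphere of dimension $n-1$, so the Helly number alone gives no such bound.

The cube, however, needs a ground space of growing dimension. Theorems about balls, boxes or line transversals of simple objects concern sets cut out of a fixed space by a few polynomial inequalities. Can a Helly-type theorem about such sets hold without an underlying topological bound? Can it hold without an objective function?

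The general constructions of objective functions known to us require more than the Helly property. They use nested families that preserve the Helly number [H79], [A94], or a lexicographic strengthening of the theorem [H08]. The Leray bounds cited above require control of the topology of all intersections. We assume only the Helly property and a simple description of each individual set. The intersections may have arbitrarily many components and holes, and the ground set may be any subset of Euclidean space.

## 2 Definitions and Background

A *set system* $(X,H)$ consists of a nonempty set $X$ and a family $H$ of its subsets. All our families are finite. A subfamily *intersects* if its members have a common point, and it is *pierced* by $S\subseteq X$ if each member meets $S$. The *Helly number* is at most $k$ if every non-intersecting subfamily contains one with at most $k$ members.

The intersecting subfamilies form a simplicial complex, the *nerve*. Its *Leray number* is at most $L$ if all its induced subcomplexes have zero reduced integral homology in dimensions $L$ and above.

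A *GLP problem* is a pair $(H,w)$, where $w$ maps subsets of $H$ to a totally ordered set with largest element $\Omega$, subject to two conditions.

1. *Monotonicity:* $F\subseteq G$ implies $w(F)\le w(G)$.
2. *Locality:* if $F\subseteq G$ and $w(F)=w(G)$, then for every $h$ we have $w(F+h)>w(F)$ exactly when $w(G+h)>w(G)$.

We call $G$ *feasible* if $w(G)<\Omega$. The *dimension* is at most $d$ if every feasible $G$ has a subset of at most $d$ elements with the same value. A *GLP formulation* of $(X,H)$ is a GLP problem whose feasible sets are exactly the intersecting subfamilies. We study the existence of formulations, and make no claims about the cost of evaluating $w$.

**Definition 2.1** *A set system has* complexity $(D,s)$ *if there is a vector space $V$ of real functions on $X$, of dimension at most $D$ and containing the constants, such that each member of $H$ is a Boolean combination of at most $s$ sets $\{f>0\}$ with $f\in V$.*

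The main example is an arbitrary $X\subseteq\mathbb R^d$, with $V$ the polynomials of bounded degree. Keeping one point for each pattern of membership changes neither the nerve nor the complexity bound, so we may take $X$ finite when convenient.

An arrangement of $sn$ hyperplanes in $\mathbb R^D$ has $O((sn)^D)$ faces. Hence the points of $X$ show only $O((sn)^D)$ patterns of membership in any $n$ of the sets. This lets us apply two known theorems.

**Theorem (Matoušek [M04])** *For all $D$, $s$ and $p\ge D+1$ there is a $\tau$ with the following property. If a family of nonempty sets has complexity $(D,s)$, and among any $p$ of its members some $D+1$ intersect, then $\tau$ points pierce the family.*

**Theorem (Vapnik and Chervonenkis [VC71])** *For all $D$, $s$ and $\varepsilon>0$ there is a $t$ with the following property. If $(X,H)$ has complexity $(D,s)$ and $\nu$ is a probability distribution on $H$, then there are $h_1,\dots,h_t\in H$ such that, for every $x\in X$, the fraction of indices $i$ with $x\notin h_i$ is within $\varepsilon$ of $\nu\{h: x\notin h\}$.*

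**Definition 2.2** *Fix $D$ functions spanning $V$ and an integer $r$. Let $v(x)\in\mathbb R^N$, with $N=\binom{D+r}{r}$, list the values at $x$ of all monomials of degree at most $r$ in these functions. The* lift of degree $r$ *of $h\subseteq X$ is $\hat h=\operatorname{conv}\{v(x):x\in h\}$.*

This is the usual moment construction of polynomial optimization [L01]. A point of $\hat h$ records the integrals of all products of at most $r$ functions from $V$ under some finitely supported probability measure on $h$.

## 3 Statement of Results

If a family intersects, so do its lifts. Our main tool is a partial converse, which needs no Helly hypothesis.

**Theorem 3.1 (Lifting Theorem)** *For all $D$ and $s$ there are integers $r=O((sD)^5)$ and $m$ with the following property. If a family has complexity $(D,s)$ and its lifts of degree $r$ have a common point, then $m$ points pierce the family.*

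From this we construct objective functions for Helly number two.

**Theorem 3.2** *Every set system of complexity $(D,s)$ and Helly number at most two has a GLP formulation of dimension bounded in terms of $D$ and $s$.*

At Helly number two, feasibility for nonempty sets means independence in the graph of disjoint pairs. So it is also natural to place the geometric hypothesis on this graph. A finite graph has *complexity* $(D,s)$ if its neighborhoods, as subsets of the vertex set, have that complexity. A graph on points of $\mathbb R^d$ whose adjacency is given by a fixed semialgebraic formula has bounded complexity. A *GLP formulation of a graph* is a GLP problem whose feasible sets are exactly the independent sets.

The graph of the $n$-cube example consists of $n$ disjoint edges. Among graphs of bounded complexity, there is no other obstruction.

**Theorem 3.3** *Let $\Gamma$ be a graph of complexity $(D,s)$ whose largest induced matching has $b$ edges. The least dimension of a GLP formulation of $\Gamma$ is at least $b$, and is bounded above in terms of $D$, $s$ and $b$.*

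The topological converse holds for every Helly number.

**Theorem 3.4** *If a set system has complexity $(D,s)$ and Helly number at most $k$, then the Leray number of its nerve is bounded in terms of $D$, $s$ and $k$.*

We have not been able to extend Theorem 3.2 to all $k$. We can do so for a narrower class, which includes unions of boundedly many axis-parallel boxes. There the Helly-type theorem turns out to be a statement about convex sets.

**Theorem 3.5** *Let $\varphi_1,\dots,\varphi_E$ be real functions on $X$. Suppose each member of $H$ is a Boolean combination of at most $s$ inequalities, each comparing some $\varphi_a$ with a constant. If the Helly number is at most $k$, then $H$ has the same nerve as a family of convex sets in $\mathbb R^N$, where $N=(ks+3)^E$, and has a GLP formulation of dimension at most $N$.*

The unspecified constants come from Ramsey's theorem and are very large.

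## 4 From signs to magnitudes

Moments detect the magnitudes of functions, while membership in our sets depends on signs. We show that along a suitable subsequence of the sets, a sign can change only where some ratio has a prescribed magnitude.

The first lemma is essentially a theorem of Pór [P18], which extends a lemma of Rosenthal. We include a short proof of the form we need.

**Lemma 4.1** *For all $D$ and $n$ there is a $P$ such that every sequence of $P$ nonzero vectors, in a real vector space of dimension at most $D$, has a subsequence*
$$f_i=\sum_{a=1}^{e}c_{ia}g_a\qquad(i=1,\dots,n),$$
*where $1\le e\le D$, the $g_a$ are fixed vectors, all $c_{ia}>0$, and for $a<b$ the ratio $c_{ib}/c_{ia}$ at least doubles when $i$ increases by one.*

**Proof:** We apply Ramsey's theorem three times, taking $P$ large enough that a long subsequence survives.

First arrange that, for each $j\le D+1$, either all $j$-tuples of the vectors are independent or none is. The vectors then span a space $W$ of some dimension $e\ge1$, and any $e$ of them form a basis. Next arrange that all increasing $e$-tuples have the same orientation, and choose a determinant on $W$ that is positive on them. We write it as a bracket of indices. If $e=1$ we are done.

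Fix $a$ with $1\le a<e$. Write an increasing $(e+2)$-tuple of indices as $(S,u,i,j,z,S')$, where $S$ has $a-1$ entries. Put $\langle xy\rangle=[S,x,y,S']$ and
$$R_a(u,i,j,z)=\frac{\langle uj\rangle\langle iz\rangle}{\langle ui\rangle\langle jz\rangle}.$$
Arrange that, for each $a$, the inequality $R_a\ge2$ holds for all tuples or for none.

We claim that it holds for all. Choose $S,S'$ with five indices between them, and call these $1,\dots,5$. The form $\langle\,\cdot\,\cdot\,\rangle$ is a determinant on the plane $W/\operatorname{span}(S,S')$. Positive rescaling of the vectors does not change $R_a$, so assume $\langle i5\rangle=1$ for $i\le4$. In the plane we then have $f_i=f_1+x_if_5$ and $\langle ij\rangle=x_j-x_i$, with $x_1<x_2<x_3<x_4$. Thus
$$R_a(2,3,4,5)=\frac{x_4-x_2}{x_3-x_2},\qquad R_a(1,2,3,4)>\frac{x_4-x_2}{x_4-x_3}.$$
The two denominators sum to the common numerator, so one of the fractions is at least $2$. This proves the claim.

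Let $u_1,\dots,u_{e-1}$ be the first indices of the sequence and $z_1,\dots,z_{e-1}$ the last. Define linear forms on $W$ by
$$c_a(f)=\det(f_{u_1},\dots,f_{u_{a-1}},f,f_{z_a},\dots,f_{z_{e-1}})\qquad(1\le a\le e).$$
They are positive on every remaining vector $f_i$. Their values on $f_{u_1},\dots,f_{u_{e-1}},f_i$ form a triangular matrix with nonzero diagonal, so they are independent. Let $g_1,\dots,g_e$ be the dual basis. Passing from a remaining index $i$ to a later one $j$ multiplies $c_{a+1}/c_a$ by $R_a(u_a,i,j,z_a)\ge2$. So the remaining vectors form the required subsequence.
□

For the rest of this section and the next, put
$$q=D+1,\qquad E=sD,\qquad B=E^2,\qquad n=B+1.$$

**Lemma 4.2** *There is a $p=p(D,s)\ge q$ with the following property. Let $X$ be finite, and take $p$ sets from a system of complexity $(D,s)$, no $q$ of which intersect. Then there are $n$ of these sets $h_1,\dots,h_n$, functions $g_1,\dots,g_E\in V$ without zeros on $X$, a set $\Pi$ of pairs $(a,b)$ with $a<b$, and compact intervals $J_{\pi,j}\subset(0,\infty)$ for $\pi\in\Pi$ and $j\le n$, such that*

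1. *$\min J_{\pi,j}>B^2\max J_{\pi,j'}$ whenever $j<j'$, and*
2. *for every $x\in h_j$ there is a $\pi=(a,b)\in\Pi$ for which $y_\pi(x)=(g_b(x)/g_a(x))^2$ lies in $J_{\pi,j}$.*

**Proof:** The $i$th set is given by a Boolean function of inequalities $f_{i1}>0,\dots,f_{is}>0$. Subtracting small positive constants, we may assume that no $f_{il}$ vanishes on $X$. Pass to a subsequence on which the Boolean function is the same.

Choose $\ell\ge q$ with $4^{\ell-q+1}>B^2D^4$. The conclusion of Lemma 4.1 is inherited by subsequences, so we can apply it once for each $l$. For large $p$ this leaves $n\ell$ sets with
$$f_{il}=\sum_{a\in A_l}c_{ia}g_a,$$
where $A_1,\dots,A_s$ are disjoint blocks of at most $D$ indices from $\{1,\dots,E\}$. For unused indices put $g_a=1$. Add small constants to the $g_a$ so that none vanishes on $X$, and redefine the $f_{il}$ by the displayed formula. Their signs on $X$ do not change.

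Let $\Pi$ consist of the pairs $a<b$ lying in a common block. For $\pi=(a,b)$ put $t_{\pi,i}=(c_{ia}/c_{ib})^2$. This number drops by a factor of at least $4$ with each step in $i$. Let $i_j=(j-1)\ell+1$, let $h_j$ be the set with index $i_j$, and put
$$J_{\pi,j}=\bigl[\,D^{-2}t_{\pi,i_j+q-1},\ D^2t_{\pi,i_j}\,\bigr].$$
The choice of $\ell$ gives the first property.

Suppose $x\in h_j$ violates the second. Consider the $q$ indices $i=i_j,\dots,i_j+q-1$. For each pair in $\Pi$, one of $|c_{ia}g_a(x)|$ and $|c_{ib}g_b(x)|$ exceeds $D$ times the other, and it is the same one for all these $i$. So in each block a single term outweighs all the others together, throughout this range. The sign of each $f_{il}(x)$ is therefore constant on the range. Hence $x$ lies in all $q$ sets, a contradiction.
□

## 5 Convex programs from semialgebraic sets

**Proof of Theorem 3.1:** Put $R=2Bn+1$ and $r=2E(R+1)$, which is $O(E^5)$.

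A common point of the lifts gives a finitely supported probability measure on each set, and all these measures agree on products of at most $r$ functions from $V$. Replace $X$ by the union of their supports. By Matoušek's theorem, it suffices to show that among any $p$ of the sets some $q$ intersect, with $p$ as in Lemma 4.2. Suppose not. Take the objects supplied by that lemma, and let $\mu_j$ be the measure on $h_j$.

For $\alpha\in\{0,\dots,R+1\}^E$ put
$$g^{2\alpha}=\prod_a g_a^{2\alpha_a},\qquad I(\alpha)=\int g^{2\alpha}\,d\mu_j .$$
The number $I(\alpha)$ is positive and does not depend on $j$. Call $\alpha$ *interior* if it lies in $\{1,\dots,R\}^E$. For $\pi=(a,b)$ let $\delta_\pi=e_b-e_a$ be the difference of the unit vectors, and put
$$\sigma_\pi(\alpha)=I(\alpha+\delta_\pi)/I(\alpha).$$
For interior $\alpha$, the Cauchy–Schwarz inequality gives
$$\sigma_\pi(\alpha-\delta_\pi)\le\sigma_\pi(\alpha).\tag{1}$$

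Fix an interior $\alpha$. Under the probability measure $g^{2\alpha}\mu_j/I(\alpha)$, the mean of $y_\pi$ is $\sigma_\pi(\alpha)$ and the mean of $1/y_\pi$ is $1/\sigma_\pi(\alpha-\delta_\pi)$. This measure is supported on $h_j$, and $|\Pi|\le B$. So for some $\pi$ the event $y_\pi\in J_{\pi,j}$ has probability at least $1/B$. For that $\pi$,
$$\sigma_\pi(\alpha)\ge\frac{\min J_{\pi,j}}{B},\qquad \sigma_\pi(\alpha-\delta_\pi)\le B\max J_{\pi,j}.$$
Since $n>B$, two indices $j<j'$ select the same $\pi$. The separation of their intervals gives
$$\sigma_\pi(\alpha-\delta_\pi)\le B\max J_{\pi,j'}<\sigma_\pi(\alpha).\tag{2}$$

Thus every interior $\alpha$ satisfies (2) for some pair $(\pi,j')$. For a fixed pair, (1) shows that each line in direction $\delta_\pi$ contains at most one interior point satisfying (2). At most $2R^{E-1}$ such lines contain interior points, because the first interior point on a line has $\alpha_b=1$ or $\alpha_a=R$. Therefore $R^E\le 2BnR^{E-1}$, contrary to the choice of $R$.
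□

One cannot take $m=1$, whatever the degree. Let $V$ be the affine functions on the plane, and consider the disjoint sets $\{x>0\text{ and }y>0\}$ and $\{x<0\text{ or }y<0\}$. If their lifts were disjoint, some nonzero polynomial would be nonnegative on the first set and nonpositive on the second. The largest power of $y$ dividing it would have to be odd, by its behavior across the positive $x$-axis, and even, by its behavior across the negative $x$-axis.

The lifts carry a standard objective function [H79], [A94]. For finite $X$, let $M(G)$ be the lexicographically least point of $\hat X\cap\bigcap_{h\in G}\hat h$, or $\Omega$ if there is none.

**Observation 5.1** *$(H,M)$ is a GLP problem of dimension at most $N$.*

Monotonicity is clear. Locality holds because, for feasible $G$, we have $M(G+h)=M(G)$ exactly when $M(G)\in\hat h$. For the dimension, apply Helly's theorem to the lifts of $G$ together with the convex set of points of $\hat X$ that precede $M(G)$.

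**Application 5.1** *Gallai-type theorems.*

These theorems conclude that a family can be pierced by $t$ points, and [A94] asks what algorithmic use can be made of them. Replace $X$ by $X^t$, and each $h$ by the set of tuples with an entry in $h$. The new system has complexity $(tD,ts)$. Its lifts form a fixed dimensional convex program that is feasible whenever $t$ points pierce the original family. Conversely, a feasible point determines a piercing set of size at most $t\cdot m(tD,ts)$.

## 6 Objective functions for Helly number two

The convex program reduces the problem to a family pierced by few points. We now add a second coordinate to the objective function, which resolves the remaining conflicts exactly.

**Lemma 6.1** *Let $\Gamma$ be a graph with no induced matching of more than $b$ edges. Suppose each vertex $u$ is assigned a set $h_u$ from a system of complexity $(D,s)$, so that*

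1. *the sets assigned to any independent set intersect, and*
2. *for every $x\in X$, the set $\{u:x\in h_u\}$ is a union of $c$ independent sets.*

*Then $\Gamma$ has a GLP formulation of dimension at most $N+cmb$, where $N$ and $m$ belong to the lift of Theorem 3.1.*

**Proof:** Take $X$ finite. For $M\in\mathbb R^N$ put $T(M)=\{u:M\in\hat h_u\}$. By the Lifting Theorem and the second hypothesis, $T(M)$ is a union of $cm$ independent sets.

For independent $G$, the first hypothesis gives $M(G)\ne\Omega$. Let $S(G)$ be the set of vertices of $T(M(G))$ that have a neighbor in $G$, and define
$$w(G)=(M(G),S(G)).$$
For all other $G$ put $w(G)=\Omega$. Compare pairs lexicographically, using in the second coordinate any total order that extends inclusion.

If $F\subseteq G$ are independent, then $M(F)\le M(G)$, and in case of equality $S(F)\subseteq S(G)$. This gives Monotonicity.

Suppose $w(G)=(M,S)$. Then $w(G+u)=w(G)$ exactly when $u\in T(M)\setminus S$ and every neighbor of $u$ in $T(M)$ lies in $S$. This condition depends on $G$ only through $w(G)$, which gives Locality.

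For the dimension, choose $G_1\subseteq G$ with $|G_1|\le N$ and $M(G_1)=M$. Choose a minimal $G_2\subseteq G$ such that every vertex of $S$ has a neighbor in $G_2$. Then $w(G_1\cup G_2)=w(G)$. By minimality, each $u\in G_2$ has a neighbor $u'\in S$ adjacent to no other vertex of $G_2$. The edges $uu'$ with $u'$ in any one of the $cm$ independent sets form an induced matching. So $|G_2|\le cmb$.
□

**Proof of Theorem 3.2:** Subfamilies containing the empty set receive the value $\Omega$, so assume all members are nonempty. Let $\Gamma$ join the disjoint pairs. Its independent sets are the intersecting subfamilies, and the hypotheses of Lemma 6.1 hold with $c=1$.

Given an induced matching with $b$ edges, each choice of one end from every edge has a common point. This produces $2^b$ patterns of membership in $2b$ sets. Hence $2^b=O((2sb)^D)$, which bounds $b$ in terms of $D$ and $s$.
□

For Theorem 3.3 we must first construct a ground set. For a set $Y$ of vertices, let $U(Y)$ be the set of vertices with no neighbor in $Y$. The next lemma combines an induction on induced matchings, as in Wagon [W80], with a piercing argument similar to that of Bousquet, Lagoutte and Thomassé [BLT14].

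**Lemma 6.2** *There is a $c=c(D,s,b)$ with the following property. In a graph of complexity $(D,s)$ with no induced matching of more than $b$ edges, every independent set is covered by at most $c$ independent sets of the form $U(Y)$ with $|Y|\le c$.*

**Proof:** We use induction on $b$. For $b=0$ take $Y=\emptyset$. For $b>0$ it suffices to cover a maximal independent set $J$. Every vertex outside $J$ has a nonempty set of neighbors in $J$, and these sets form a system of complexity $(D,s)$.

If every $D+1$ of them intersect, Matoušek's theorem gives a piercing set $Y\subseteq J$ of bounded size. Then $J=U(Y)$.

Otherwise there are vertices $z_1,\dots,z_{D+1}\notin J$, not necessarily distinct, with no common neighbor in $J$. Choose a neighbor $u_i\in J$ of each $z_i$, and put $W_i=U(\{u_i,z_i\})$. The sets $W_i$ cover $J$. An induced matching inside $W_i$ can be extended by the edge $u_iz_i$, so it has at most $b-1$ edges. Apply induction to $J\cap W_i$ in the graph induced on $W_i$. The resulting sets have the form $W_i\cap U(Y)=U(Y\cup\{u_i,z_i\})$, as required.
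□

**Proof of Theorem 3.3:** If $\Gamma$ has no edges, take $w$ constant. Otherwise let $X$ consist of all sequences $(Y_1,\dots,Y_c)$ in which each $Y_i$ is a list of $c$ vertices, repetitions allowed, and each $U(Y_i)$ is independent. Let $h_u$ be the set of sequences with $u\in\bigcup_iU(Y_i)$.

Membership in $h_u$ depends only on which of the $c^2$ entries are neighbors of $u$. So this system has complexity $(c^2D,c^2s)$. Lemma 6.2 gives the first hypothesis of Lemma 6.1, and the definition of $X$ gives the second. This proves the upper bound.

The lower bound is Amenta's argument [A94]. Among all ways to choose one end from each edge of a largest induced matching, let $G$ have the largest value. Suppose a proper subset $F$ has $w(F)=w(G)$, and let $u$ be the partner of a vertex in $G\setminus F$. Then $F+u$ extends to another such choice, so $w(F+u)=w(F)$. But $w(G+u)=\Omega$, contradicting Locality.
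□

**Application 6.1** *Pairwise intersection.*

Take semialgebraic subsets of $\mathbb R^d$ of bounded description complexity whose intersection graph has no induced four-cycle. By quantifier elimination, their disjointness graph has bounded complexity, and it has $b\le1$. So the pairwise intersecting subfamilies are the feasible sets of a fixed dimensional GLP problem, even when they have no common point.

## 7 Nerves of Helly systems

We show that the identity map of the nerve factors, up to homotopy, through a space of bounded dimension. Two ingredients have counterparts in learning theory. Covers of a space of distributions with bounded overlap are related to list replicability [CMY23]. The use of the Helly number to replace a large majority by a single point appears in [BHMZ20].

**Proof of Theorem 3.4:** Take $X$ finite. Every induced subcomplex is the nerve of a subfamily, which satisfies the same hypotheses. So it suffices to treat the whole nerve $K$. We identify its points with the probability distributions $\nu$ on $H$ whose supports intersect. Put
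$$e_\nu(x)=\nu\{h:x\notin h\},\qquad \varepsilon=\frac1{4k}.$$

We first map $K$ to a fixed dimensional space. For each $\nu$, take $h_1,\dots,h_t$ from the theorem of Vapnik and Chervonenkis. Let $Z_\nu$ be the set of points missed by at most $2\varepsilon t$ of them. Then
$$\{e_\nu\le\varepsilon\}\subseteq Z_\nu\subseteq\{e_\nu\le3\varepsilon\}.\tag{3}$$
The sets $Z_\nu$ form a finite family of complexity $(D,st)$. Let $v$, $N$ and $m$ be given by the Lifting Theorem for this complexity.

Let $\Psi(\nu)\in\mathbb R^N$ be the average of the vectors $v(x)$ with weights proportional to $\max(0,\varepsilon-e_\nu(x))$. Some point has $e_\nu(x)=0$, so $\Psi$ is well defined and continuous. By (3), $\Psi(\nu)\in\hat Z_\nu$.

Next we build a cover of $K$. The lifts are compact and finite in number. So each point of $\mathbb R^N$ has a neighborhood that meets only the lifts containing that point. Since $\mathbb R^N$ has covering dimension $N$, we can cover $\Psi(K)$ by finitely many open sets $O$, each inside one of these neighborhoods, with no point in more than $N+1$ of them.

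The lifts meeting a given $O$ have a common point. Hence the corresponding sets $Z_\nu$ are pierced by a set $S_O$ of at most $m$ points. For $x\in S_O$ put
$$W_{O,x}=\{\nu\in K:\Psi(\nu)\in O,\ e_\nu(x)<1/k\}.$$
If $\Psi(\nu)\in O$, then $Z_\nu$ contains some $x\in S_O$, and (3) gives $\nu\in W_{O,x}$. So these open sets cover $K$. No point lies in more than $L=(N+1)m$ of them.

Take a partition of unity subordinate to this cover. Let $\mu_\nu$ be the distribution on $X$ obtained by placing at $x$ the weight of each $W_{O,x}$ at $\nu$. It depends continuously on $\nu$, has at most $L$ atoms, and satisfies
$$\sum_h\nu(h)\,\mu_\nu(X\setminus h)=\sum_x\mu_\nu(x)\,e_\nu(x)<1/k.\tag{4}$$

Finally we map back to $K$. For a distribution $\mu$ on $X$ put
$$a_h(\mu)=\max\bigl(0,\ 1/k-\mu(X\setminus h)\bigr).$$
Any $k$ sets with $a_h(\mu)>0$ intersect, because their complements have total measure less than one. By the Helly property, all such sets intersect.

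Let $Y$ be the space of distributions with at most $L$ atoms for which some $a_h$ is positive. Normalizing the vector $(a_h(\mu))_h$ defines a continuous map $\rho:Y\to K$. The space $Y$ is open in the $(L-1)$-skeleton of a simplex, so it has no homology in dimensions $L$ and above.

By (4), some $h$ has $\nu(h)a_h(\mu_\nu)>0$. In particular $\mu_\nu\in Y$. Let $\nu'$ be the normalization of the vector $(\nu(h)a_h(\mu_\nu))_h$. Its support lies in the supports of both $\nu$ and $\rho(\mu_\nu)$. The segments from $\nu$ to $\nu'$ and from $\nu'$ to $\rho(\mu_\nu)$ therefore stay in $K$, and they vary continuously with $\nu$.

Thus the identity of $K$ is homotopic to a map that factors through $Y$. So $K$ has no homology in dimensions $L$ and above.
□

**Application 7.1** *Matroid versions of Helly-type theorems.*

Kalai and Meshulam [KM05] proved the following. If a complex of Leray number at most $L$ contains all independent sets of a matroid on its vertices, then some face has a complement of rank at most $L$. Every Helly-type theorem for nonempty sets of bounded complexity thus has a matroid version. If all independent subfamilies intersect, then one point lies in all the sets except for a subfamily of bounded rank.

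## 8 Thresholds in fixed directions

When the inequalities use a fixed list of functions, we can rescale those functions in advance. The counting argument of Section 5 then gives an exact lift.

**Proof of Theorem 3.5:** Take $X$ finite and put $R=ks+1$. Let $n_a(x)$ be the number of values of $\varphi_a$ below $\varphi_a(x)$, and put $y_a=R^{2n_a}$. Each defining inequality, or its negation, is equivalent on $X$ to $y_a>\theta$ for an odd power $\theta$ of $R$. Every point then has $y_a\ge R\theta$ or $y_a\le\theta/R$. Let $v(x)$ list the monomials $y^\alpha$ for $\alpha\in\{0,\dots,R+1\}^E$, and lift each set to the convex hull of its image. The dimension is $N=(ks+3)^E$.

Suppose the lifts of at most $k$ sets $h_j$ meet. We obtain probability measures $\mu_j$ on $h_j$ with common moments $I(\alpha)=\int y^\alpha d\mu_j$. Put $\sigma_a(\alpha)=I(\alpha+e_a)/I(\alpha)$. As in (1), this is nondecreasing in direction $e_a$. So for each of the at most $ks$ inequalities defining these sets, at most $R^{E-1}$ points $\alpha\in\{1,\dots,R\}^E$ satisfy
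$$\sigma_a(\alpha-e_a)\le\theta<\sigma_a(\alpha).$$
Choose an $\alpha$ that satisfies none of these conditions.

Consider the probability measures $y^\alpha\mu_j/I(\alpha)$. If $\sigma_a(\alpha)\le\theta$, Markov's inequality shows that $y_a>\theta$ has probability at most $1/R$. Otherwise $\sigma_a(\alpha-e_a)>\theta$, and Markov's inequality for $1/y_a$ gives the same bound for $y_a\le\theta$. Each inequality thus has a likely outcome, which does not depend on $j$.

Since $ks<R$, each $h_j$ contains a point at which all the likely outcomes occur. These points satisfy the same inequalities, so each of them lies in every $h_j$.

By the Helly property, a subfamily now intersects exactly when its lifts do. The argument of Observation 5.1 supplies the objective function.
□

## 9 Concluding Remarks

The main question we leave open is whether Theorem 3.2 holds for every Helly number. The first coordinate of our objective function still reduces the problem to a family pierced by boundedly many points. The second coordinate does not carry over, because already for halfplanes the disjointness graph can contain large induced matchings. By Theorem 3.4, a sequence of counterexamples of fixed complexity and Helly number would have bounded Leray number.

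It would also be useful to have reasonable bounds in place of the Ramsey numbers, and to know which of our results survive when bounded complexity is weakened to bounded VC-dimension.
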